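\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,tabularx,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{myproperty}{Property}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\SGN}{SGN}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{A Short Energy Proof of Local Bearing-Only Formation Tracking for Euler--Lagrange Agents With Bounded Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Song, Liu, and Feng on bearing-only tracking of accelerating leaders by uncertain Euler--Lagrange followers. We keep their control law and their conditions: a target determined by its bearings, bounded leader velocity and acceleration, and the same explicit thresholds on the initial energy and the gains. The closed loop is read as a mechanical system with a convex potential and dry friction. The position error then converges, and its limit is bounded by differentiating one bounded scalar. The resulting bound is at least as good as the original, and a corollary improves it by a factor of two or more. If the regressor is bounded, the velocity error tends to zero because the kinetic energy is a difference of convergent quantities. Neither Barbalat's lemma nor an estimate of the followers' accelerations is needed. The original proof also uses the regressor bound, without listing it as a hypothesis, and an example shows that the velocity conclusion can fail without it.
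\end{abstract}

\begin{IEEEkeywords}
Adaptive control, Bearing-only formation, Dry friction, Euler--Lagrange systems, Multi-agent systems.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{B}{earing-only} formation control asks a group of agents to hold a shape when each of them sees only the directions to its neighbors. Whether these directions determine the shape is decided by bearing rigidity \cite{ZZ16}. In a leader--follower network, the criterion is positive definiteness of the follower block of the bearing Laplacian \cite{ZZloc}.

For leaders of constant velocity, Zhao, Li, and Ding \cite{ZLD} obtained tracking laws, together with the potential and its lower bound that are used below. Leaders of time-varying velocity were considered in \cite{SXH}, for integrator agents and with rigidity assumed along the motion. Song, Liu, and Feng \cite{SLF} then treated uncertain Euler--Lagrange (EL) followers. Their Theorem~1 states that, under explicit conditions on the initial state and the gains, the velocity error tends to zero and the position error is ultimately of order $1/k_p$, where $k_p$ is the proportional gain. Their later paper \cite{SLF2} removes the locality for planar double integrators, using another controller and assuming that no collision occurs. The only proof of the EL theorem known to us is the one in \cite{SLF}.

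After computing the derivative of a Lyapunov function, that proof has three further tasks.
\begin{itemize}
\item (C1) Rigidity must persist. This is obtained from a perturbation lemma, an estimate quoted from \cite{ZLD}, and an invariance proposition for an ellipsoid.
\item (C2) The integrable velocity error must tend to zero. For this the EL equation is solved for the acceleration, each term is bounded, and Barbalat's lemma is applied.
\item (C3) The limiting position must be located. This uses the outcome of (C2) and term-by-term averages of the auxiliary dynamics over a moving window.
\end{itemize}

We shorten (C1) and replace the arguments for (C2) and (C3); see Table~\ref{tab}. The contributions are the following.

1) The velocity is handled by subtracting energies. The total energy converges because it is monotone. The position error and, for a bounded regressor, the parameter estimate travel finite distances, so their energies converge too. What remains is the kinetic energy, and its limit can only be zero.

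2) The position is handled by one bounded scalar and the convexity of the potential. This step needs neither velocity convergence nor a regressor bound, and it removes the leader-acceleration term from the bound in \cite{SLF}. Completing a square then gains a factor of two or more.

3) We make explicit a hypothesis on the regressor that is used in the proof of \cite[Theorem~1]{SLF} but is missing from its statement. Our velocity conclusion carries this hypothesis. Proposition~\ref{prop:example} shows that the conclusion is false if the hypothesis is omitted.

The controller, the Lyapunov function, its dissipation inequality with the resulting integrability of the velocity error, and the Laplacian perturbation estimate are due to \cite{SLF}. All the estimates we need are proved again here. The cancellation of the parameter error is that of Slotine and Li \cite{SL}. Our point of view comes from oscillators with dry friction, whose trajectories have finite length and end where friction can balance the potential force \cite{AAC,AA,Adly}. Absorbing a damping term into the momentum is a device from the theory of Hessian-driven damping \cite{AABR}, and subtracting convergent energies is a familiar device for damped systems. No theorem of these works is invoked.

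\begin{table}[!t]
\centering
\caption{The two proofs after the Lyapunov computation}
\label{tab}
\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\columnwidth}{@{}lXX@{}}
\toprule
Task & Proof in \cite{SLF} & This paper\\
\midrule
(C1) & Two lemmas and an invariance proposition & One lemma on a sublevel set of the potential\\
(C2) & Acceleration bounds, uniform continuity, Barbalat's lemma & A difference of convergent energies\\
(C3) & (C2), then window averages of four terms & One bounded scalar, independently of (C2)\\
\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:example} contains the example, on which the proof does not depend. Section~\ref{sec:end} concludes, and the Appendix proves the one lemma.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $1$-norm, $\otimes$ for the Kronecker product, and $\one$ for a vector of ones. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. Relations involving time derivatives hold almost everywhere.

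\section{Preliminaries and Problem Statement}\label{sec:pre}
\subsection{Model and Dynamics}
Agent $i$ has position $p_i\in\mathbb R^d$ and velocity $v_i=\dot p_i$. The leaders share a velocity $v_r(t)$, and each of the $n_f$ followers obeys
\begin{equation}\label{eq:EL}
M_i(p_i)\dot v_i+C_i(p_i,v_i)v_i+G_i(p_i)=u_i .
\end{equation}
As usual, $M_i$ is continuously differentiable, and $C_i$, $G_i$, and the regressor $Y_i$ below are continuous. Three standard properties are assumed throughout.

\begin{myproperty}\label{p:skew}
$\dot M_i-2C_i$ is skew symmetric.
\end{myproperty}
\begin{myproperty}\label{p:lin}
There is a constant vector $\Theta_i$ such that, for all $y,y'\in\mathbb R^d$,
\begin{equation}\label{eq:lin}
M_iy'+C_iy+G_i=Y_i(p_i,v_i,y,y')\Theta_i .
\end{equation}
\end{myproperty}
\begin{myproperty}\label{p:mass}
$M_i=M_i^T$ and $m_2I_d\succeq M_i\succeq m_1I_d$, with constants $m_1,m_2>0$.
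\end{myproperty}

The bound $\|C_i\|\le c_c\|v_i\|$, also assumed in \cite{SLF}, will not be used.

\subsection{Graph Theory and Formation Configuration}
The sensing graph is undirected, with $m$ edges and neighbor sets $\mathcal N_i$. Put $e_{ij}=p_j-p_i$, $g_{ij}=e_{ij}/\|e_{ij}\|$, and $P_{ij}=I_d-g_{ij}g_{ij}^T$. After orienting and numbering the edges, we write these as $e_k$, $g_k$, and $P_k$. The vectors $e$ and $g$ stack the $e_k$ and $g_k$, and $P=\diag(P_k)$. Differentiation gives
\begin{equation}\label{eq:gdot}
\dot g_k=P_k\dot e_k/\|e_k\| .
\end{equation}

A star marks a value at the target formation $p^*(t)$. The target agrees with the leaders' positions and translates with velocity $v_r$, so its edge vectors $e_k^*\ne0$ are constant. Let $R\in\mathbb R^{m\times n_f}$ consist of the follower columns of the incidence matrix, let $r_k^T$ be its rows, and put $\bar R=R\otimes I_d$. The stacked position and velocity errors of the followers are
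\[
x=p_f-p_f^*,\qquad w=\dot x=v_f-\one\otimes v_r .
\]
Thus $e=e^*+\bar Rx$ and $\dot e=\bar Rw$. The follower block of the bearing Laplacian is
\begin{equation}\label{eq:B}
\mathcal B_{ff}=\bar R^TP\bar R=\sum\nolimits_k(r_kr_k^T)\otimes P_k .
\end{equation}

\subsection{Nonsmooth Analysis}
The function $\sgn$ acts componentwise. We denote by $\SGN(y)$ the set of vectors $\sigma$ with entries in $[-1,1]$ such that $\sigma^Ty=\|y\|_1$. Solutions are maximal Filippov solutions in the domain where all $e_k\neq0$. They are locally absolutely continuous, so the ordinary chain rule applies almost everywhere to $C^1$ functions of them. For a measurable, locally bounded vector field, a solution exists from each initial point, and it can be continued as long as its graph stays in a compact subset of the domain \cite{Fil}.

\subsection{Problem Statement}
The goal is to bound $\limsup_{t\to\infty}\|x(t)\|$ by a quantity that tends to zero as $k_p$ grows, and to show that $w(t)\to0$. The first property is what \cite{SLF} calls uniform ultimate boundedness. The following two assumptions are those of \cite{SLF}.

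\begin{assum}\label{a:rigid}
$\lambda^*:=\lambda_{\min}(\mathcal B_{ff}^*)>0$.
\end{assum}
\begin{assum}\label{a:leader}
$v_r$ is bounded and $\|\dot v_r(t)\|\le\delta_a$ for all $t\ge0$.
\end{assum}

The next assumption is used only for the velocity.

\begin{assum}\label{a:reg}
Each $Y_i(p_i,v_i,y,y')$ is bounded, uniformly in $p_i$, when $(v_i,y,y')$ ranges over a bounded set.
\end{assum}

\begin{rem}
Before applying Barbalat's lemma, \cite{SLF} takes the regressor to be bounded by compactness. However, its argument $p_i$ travels with the leaders and need not stay in a compact set. Assumption~\ref{a:reg} supplies the missing bound. It holds whenever $Y_i$ is a polynomial in $(v_i,y,y')$ with bounded coefficients, such as sines and cosines of $p_i$. This is the case for the model simulated in \cite{SLF}.
\end{rem}

\section{Main Results}\label{sec:main}
\subsection{Formation Tracking Control for EL Followers}
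The control law of \cite{SLF} is
\begin{subequations}\label{eq:law}
\begin{align}
\dot\eta_i&=\sum_{j\in\mathcal N_i}\bigl[k_p(g_{ij}-g_{ij}^*)+k_v\dot g_{ij}+\gamma P_{ij}\sgn(\dot g_{ij})\bigr],\\
u_i&=\dot\eta_i-\beta\sgn(v_i-\eta_i)+Y_i\hat\Theta_i,\\
\dot{\hat\Theta}_i&=-\Lambda_iY_i^T(v_i-\eta_i).
\end{align}
\end{subequations}
Here $Y_i=Y_i(p_i,v_i,\eta_i,\dot\eta_i)$, the scalar gains are positive, and $\Lambda_i$ is symmetric positive definite, for instance positive diagonal. Dropping the index $i$ denotes a stacked vector or block-diagonal matrix over the followers. Put
\[
\xi=v_f-\eta,\qquad \tilde\eta=\eta-\one\otimes v_r,\qquad \tilde\Theta=\Theta-\hat\Theta,
\]
so that $w=\xi+\tilde\eta$. We write the potential $k_pe^T(g-g^*)$ as
\begin{equation}\label{eq:U}
U(x)=k_p\sum\nolimits_k\bigl(\|e_k\|-(g_k^*)^Te_k\bigr)\ge0 .
\end{equation}
Since $e_k$ is affine in $x$, the function $U$ is convex. Moreover, $U(0)=0$, and $\nabla U=k_p\bar R^T(g-g^*)$ wherever no edge vanishes. By \eqref{eq:EL} and \eqref{eq:lin}, every solution satisfies
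\begin{subequations}\label{eq:loop}
\begin{align}
\dot\eta&=-\nabla U(x)-k_v\bar R^T\dot g-\gamma\bar R^TP\zeta,\label{eq:eta}\\
M\dot\xi+C\xi&=\dot\eta-\beta\sigma-Y\tilde\Theta,\label{eq:xi}\\
\dot{\tilde\Theta}&=\Lambda Y^T\xi,\label{eq:theta}
\end{align}
\end{subequations}
with $\zeta(t)\in\SGN(\dot g)$ and $\sigma(t)\in\SGN(\xi)$.

\begin{rem}
The closed-loop vector field is affine in the triple $(\sgn\dot g,\sgn\xi,Y)$, with continuous coefficients. Filippov's construction therefore replaces this triple by a convex combination of its limiting values, which is the triple $(\zeta,\sigma,Y)$ in \eqref{eq:loop}. Such combinations preserve the identity $M\dot\eta+C\eta+G=Y\Theta$ and any bound on $Y$. Nothing else about $Y$ is used.
\end{rem}

\subsection{Stability Analysis}
We recall the constants of \cite{SLF}. For $\mu>0$, let
\begin{align*}
N_k&=(r_k^T\otimes I_d)(\mathcal B_{ff}^*)^{-1/2}, & c_g&=\|\bar R\|\sqrt{md},\\
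\underline e_k&=\|e_k^*\|-\mu\|(g_k^*)^TN_k\|, & \varepsilon_k&=\mu\|P_k^*N_k\|/\underline e_k,\\
\bar e&=\max\nolimits_k(\|e_k^*\|+\mu\|N_k\|), & \bar V&=k_p\mu^2/(2\bar e),
\end{align*}
and let $\underline\lambda=\lambda^*-\lambda_{\max}\bigl(\sum_k\varepsilon_kr_kr_k^T\bigr)$. Call $\mu$ \emph{admissible} if all $\underline e_k>0$ and $\underline\lambda>0$. Under Assumption~\ref{a:rigid}, every sufficiently small $\mu$ is admissible, since $\varepsilon_k\to0$ as $\mu\to0$.

\begin{lem}\label{lem:geo}
Let Assumption~\ref{a:rigid} hold and let $\mu$ be admissible. If $U(x)<\bar V$, then
\begin{equation}\label{eq:geo}
U(x)\ge\frac{k_p\lambda^*}{2\bar e}\|x\|^2,\qquad
\|e_k\|\ge\underline e_k,\qquad
\mathcal B_{ff}\succeq\underline\lambda I .
\end{equation}
\end{lem}

\textit{Proof:} See the Appendix.

The Lyapunov function of \cite{SLF} is the total energy
\begin{equation}\label{eq:V}
\begin{aligned}
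V&=K+U(x)+\tfrac12\tilde\Theta^T\Lambda^{-1}\tilde\Theta,\\
K&=\tfrac12\xi^TM\xi+\tfrac12\|\tilde\eta\|^2 .
\end{aligned}
\end{equation}

\begin{thm}\label{thm:main}
Consider \eqref{eq:EL} with the law \eqref{eq:law}, under Properties~\ref{p:skew}--\ref{p:mass} and Assumptions~\ref{a:rigid}--\ref{a:leader}. Let $\mu$ be admissible and suppose that
\begin{equation}\label{eq:hyp}
V(0)<\bar V,\qquad \gamma\sqrt{\underline\lambda}>\sqrt{n_f}\,\delta_a,\qquad \beta>\sqrt{n_f}\,\delta_a .
\end{equation}
Then every solution exists on $[0,\infty)$ and has the following properties.

(i) The position error has a limit $x_\infty$, and
\begin{equation}\label{eq:bound}
\|x_\infty\|\le\frac{2\bar e\,c_g\gamma}{k_p\lambda^*}.
\end{equation}
For a fixed initial state, \eqref{eq:hyp} remains true when $k_p$ is increased, so this bound can be made arbitrarily small.

(ii) If $Y$ is bounded along the solution, then $w(t)\to0$. In particular, this holds under Assumption~\ref{a:reg}.
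\end{thm}

The bound in \cite[Theorem~1]{SLF} is \eqref{eq:bound} with $c_g\gamma+\sqrt{n_f}\,\delta_a$ in place of $c_g\gamma$, so it follows from \eqref{eq:bound}.

\textit{Proof:} \textit{Step 1 (finite length).} Differentiate \eqref{eq:V} along \eqref{eq:loop}. The Coriolis term drops out by Property~\ref{p:skew}, and the two regressor terms cancel. Since $\xi+\tilde\eta=w$,
\begin{align*}
\dot V&=w^T(\dot\eta+\nabla U)-\beta\|\xi\|_1-\tilde\eta^T(\one\otimes\dot v_r)\\
&=-k_v\dot e^T\dot g-\gamma\zeta^TP\dot e-\beta\|\xi\|_1-\tilde\eta^T(\one\otimes\dot v_r).
\end{align*}
By \eqref{eq:gdot}, $\dot e^T\dot g\ge0$, and the entries of $P\dot e$ have the same signs as those of $\dot g$. While $V<\bar V$, Lemma~\ref{lem:geo} applies because $U\le V$, and so
\[
\zeta^TP\dot e=\|P\dot e\|_1\ge(w^T\mathcal B_{ff}w)^{1/2}\ge\sqrt{\underline\lambda}\,\|w\| .
\]
Put $D=\|w\|+\|\xi\|$ and $c=\min\{\gamma\sqrt{\underline\lambda},\beta\}-\sqrt{n_f}\,\delta_a>0$. As $\|\tilde\eta\|\le D$, we obtain
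\begin{equation}\label{eq:diss}
\dot V\le-cD\qquad\text{while } V<\bar V .
\end{equation}
Thus $V$ starts below $\bar V$ and cannot increase while it is there, so \eqref{eq:geo} and \eqref{eq:diss} hold throughout. Hence $x,\xi,\tilde\eta,\tilde\Theta$ are bounded, the edges stay away from zero, and the solution exists for all $t\ge0$. Integration gives $\int_0^\infty D\,dt\le V(0)/c$. Since $\|\dot x\|\le D$, the limit $x_\infty$ exists, and $U(x_\infty)\le V(0)<\bar V$.

\textit{Step 2 (position).} The scalar $q=x_\infty^T(\eta+k_v\bar R^Tg)$ is bounded, because $\tilde\eta$, $v_r$, and $g$ are. By \eqref{eq:eta},
\[
\dot q\le-x_\infty^T\nabla U(x(t))+\gamma\|P(t)\bar Rx_\infty\|_1 .
\]
The right-hand side converges, and a negative limit would force $q\to-\infty$. Therefore, at $x=x_\infty$,
\begin{equation}\label{eq:balance}
x^T\nabla U(x)\le\gamma\|P\bar Rx\|_1 .
\end{equation}
Convexity and $U(0)=0$ give $U(x)\le x^T\nabla U(x)$, while $\|P\bar Rx\|_1\le c_g\|x\|$. With \eqref{eq:geo},
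\[
\frac{k_p\lambda^*}{2\bar e}\|x_\infty\|^2\le U(x_\infty)\le c_g\gamma\|x_\infty\|,
\]
which proves \eqref{eq:bound}. For a fixed initial state, $V(0)/k_p$ is nonincreasing in $k_p$, whereas $\bar V/k_p$ and $\underline\lambda$ do not depend on $k_p$. This completes (i).

\textit{Step 3 (velocity).} Let $Y$ be bounded. By \eqref{eq:theta}, $\|\dot{\tilde\Theta}\|$ is at most a constant times $D$, so $\tilde\Theta$ converges. So do $U(x)$ and the monotone function $V$. By \eqref{eq:V}, $K$ converges. But $K\le\frac12(m_2+1)D^2$, and $\liminf_{t\to\infty}D=0$ because $D$ is integrable. Hence $K\to0$, and Property~\ref{p:mass} gives $w=\xi+\tilde\eta\to0$.

Finally, Step~1 and \eqref{eq:gdot} bound $v_f$, $\eta$, $\dot g$, and thus the right-hand side of \eqref{eq:eta} for every choice of signs. So Assumption~\ref{a:reg} implies that $Y$ is bounded. \hfill$\blacksquare$

The theorem is now proved. Reading \eqref{eq:balance} edge by edge gives a better constant.

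\begin{cor}\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, with no bound on the regressor,
\begin{equation}\label{eq:sharp}
\|x_\infty\|\le\frac{\bar e\,\gamma\sqrt{md}}{k_p\sqrt{\lambda^*}} .
\end{equation}
This is the bound \eqref{eq:bound} multiplied by $\sqrt{\lambda^*}/(2\|\bar R\|)\le1/2$.
\end{cor}

\textit{Proof:} Evaluate everything at $x_\infty$, and put $\rho_k=\|g_k-g_k^*\|$. Then
\[
x^T\nabla U=k_p(e-e^*)^T(g-g^*)=U+\frac{k_p}{2}\sum\nolimits_k\|e_k^*\|\rho_k^2 .
\]
Since $P_kg_k=0$, the $k$th block of $P\bar Rx$ is $\|e_k^*\|P_k(g_k-g_k^*)$. Its $1$-norm is at most $\sqrt d\,\|e_k^*\|\rho_k$. Thus \eqref{eq:balance} gives
\[
U\le\sum\nolimits_k\|e_k^*\|\Bigl(\gamma\sqrt d\,\rho_k-\frac{k_p}{2}\rho_k^2\Bigr)\le\frac{md\,\bar e\,\gamma^2}{2k_p},
\]
and \eqref{eq:geo} yields \eqref{eq:sharp}. The last assertion follows from $\bar R^T\bar R\succeq\mathcal B_{ff}^*$. \hfill$\blacksquare$

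\section{An Example With an Unbounded Regressor}\label{sec:example}
An unbounded regressor can move energy between $\tilde\Theta$ and $\xi$ in ever shorter bursts. In the example below, these bursts occur while the position error creeps toward a point where friction just balances the potential force. A creeping motion of this kind, without bursts, appears in \cite[Proposition~2.14]{Adly}.

\begin{prop}\label{prop:example}
There is a smooth system \eqref{eq:EL}, with $C_i=0$ and a smooth regressor, that satisfies Properties~\ref{p:skew}--\ref{p:mass} and Assumptions~\ref{a:rigid}--\ref{a:leader}, and has a closed-loop solution for which \eqref{eq:hyp} holds with an admissible $\mu$ but $w(t)\not\to0$.
\end{prop}

\textit{Proof:} Take $d=2$ and one follower, agent 3, joined to two leaders by the edges $e_k=p_3-p_k$, with $e_1^*=(1,0)^T$ and $e_2^*=(0,1)^T$. Then $\mathcal B_{ff}^*=N_k=I_2$. Choose
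\[
\mu=\tfrac15,\quad k_p=100,\quad k_v=\gamma=\beta=1,\quad \delta_a=\tfrac12,\quad\Lambda=I_2 .
\]
This gives $\underline e_k=4/5$, $\underline\lambda=1/2$, and $\bar V=5/3$, so the gain conditions hold. Let $M=I_2$, $C=0$, $Y(p,v,y,y')=[\,y'\ \ G(p)\,]$, and $\Theta=(1,1)^T$. We prescribe the trajectory first and choose $G$ afterwards.

Let $x=s\one$ with $-1/10<s<0$ and $\dot s>0$. Both edges have length $\ell=((1+s)^2+s^2)^{1/2}$, and
\[
P_1\one=\ell^{-2}(-s,1+s)^T,\qquad P_2\one=\ell^{-2}(1+s,-s)^T .
\]
All entries of $\dot g$ are therefore positive, and the right-hand side of \eqref{eq:eta} equals
\[
\phi=-\Bigl(F(s)+\frac{\dot s}{\ell^3}\Bigr)\one,\quad
F(s)=100\Bigl(\frac{1+2s}{\ell}-1\Bigr)+\frac1{\ell^2}.
\]
Since $F(-1/10)<0<F(0)$, the function $F$ has a zero $s_0\in(-1/10,0)$.

Choose a smooth $\omega:\mathbb R\to(0,1]$ that equals $1$ at all positive integers and satisfies $\int_0^\infty(1+t)\omega\,dt<\infty$. Sufficiently narrow bumps on an exponentially decaying background will do. For small $\alpha>0$, put
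\[
s(t)=s_0-\alpha\int_t^\infty\omega(\tau)\,d\tau\in(-1/10,0).
\]
As $F(s_0)=0$, both $\sup_{t\ge0}\|\phi\|$ and $\int_0^\infty\|\phi\|\,dt$ are $O(\alpha)$. Set $v_r=\eta=\one+\int_0^t\phi\,d\tau$. Then \eqref{eq:eta} holds, and so does Assumption~\ref{a:leader} for small $\alpha$. Moreover, $\tilde\eta=0$, $\xi=w=\alpha\omega\one$, and $\sigma=\one$. Define
\begin{gather*}
\vartheta_1=\int_0^t\phi^T\xi\,d\tau,\qquad f=(1-\vartheta_1)\phi-\one-\dot\xi,\\
\vartheta_2=\Bigl(1+2\int_0^tf^T\xi\,d\tau\Bigr)^{1/2}.
\end{gather*}
The last integral is $O(\alpha)$ uniformly in $t$, because $\int_0^\infty\|\xi\|\,dt=O(\alpha)$ and $\dot\xi^T\xi$ is the derivative of $\alpha^2\omega^2$. Hence $\vartheta_2$ is smooth and positive for small $\alpha$.

The vector $f$ is a multiple of $\one$, and $\one^Tp_3(t)$ increases at the rate $2+O(\alpha)$. So there is a smooth $\psi:\mathbb R\to\mathbb R$ such that the gradient field $G(p)=\psi(\one^Tp)\one$ satisfies $G(p_3(t))=f(t)/\vartheta_2(t)$. Then
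\[
\dot\xi=\phi-\one-\vartheta_1\phi-\vartheta_2G,\quad
\dot\vartheta_1=\phi^T\xi,\quad \dot\vartheta_2=G^T\xi .
\]
These are \eqref{eq:xi} and \eqref{eq:theta} with $\tilde\Theta=(\vartheta_1,\vartheta_2)^T$. No argument of a sign function vanishes, so this is a classical solution and also a Filippov solution. Finally, $U=200s^2/(\ell+1+s)\le10/9$, whence
\[
V(0)\le\tfrac{10}9+\alpha^2+\tfrac12<\tfrac53
\]
for small $\alpha$. Yet $w=\alpha\one$ at every positive integer time. \hfill$\blacksquare$

\section{Conclusion}\label{sec:end}
The local tracking theorem of \cite{SLF} has been proved, with its original conditions on the initial energy and the gains, from one geometric lemma and three short steps. Dissipation gives the position error a path of finite length. A bounded scalar and convexity bound its end point. When the regressor is bounded, subtracting energies shows that the velocity error vanishes, and this last hypothesis cannot simply be dropped. The separate corollary of \cite{SLF} for constant leader velocity and $\gamma=0$ rests on a different argument and has not been treated here.

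\appendix[Proof of Lemma~\ref{lem:geo}]
The argument combines the estimate of \cite{ZLD} with that of \cite[Lemma~4]{SLF}, using one decomposition of the edges for both. Put $z=(\mathcal B_{ff}^*)^{1/2}x$, so that $e_k=e_k^*+N_kz$, and let
\[
a_k=(g_k^*)^Te_k,\qquad b_k=P_k^*e_k=P_k^*N_kz .
\]
By \eqref{eq:B}, $\sum_k\|b_k\|^2=x^T\mathcal B_{ff}^*x=\|z\|^2$. Also,
\[
\|b_k\|^2=\|e_k\|^2-a_k^2\le2\|e_k\|(\|e_k\|-a_k),
\]
and $\|e_k\|\le\bar e\max\{1,\|z\|/\mu\}$. Summing over $k$ gives
\[
k_p\|z\|^2\le2\bar e\max\{1,\|z\|/\mu\}\,U(x).
\]
If $\|z\|\ge\mu$, this implies $U(x)\ge\bar V$. Hence $\|z\|<\mu$, and the first claim follows from $\|z\|^2\ge\lambda^*\|x\|^2$. The second follows from
\[
\|e_k\|\ge a_k=\|e_k^*\|+(g_k^*)^TN_kz\ge\underline e_k .
\]

Consequently, the angle $\theta_k$ between $g_k$ and $g_k^*$ satisfies $\sin\theta_k=\|b_k\|/\|e_k\|\le\varepsilon_k$. The symmetric matrix $P_k-P_k^*=g_k^*(g_k^*)^T-g_kg_k^T$ has rank at most two and trace zero, and its square has trace $2\sin^2\theta_k$. Its nonzero eigenvalues, if any, are thus $\pm\sin\theta_k$, so $P_k\succeq P_k^*-\varepsilon_kI_d$. Substitution in \eqref{eq:B} gives
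\[
\mathcal B_{ff}\succeq\mathcal B_{ff}^*-\Bigl(\sum\nolimits_k\varepsilon_kr_kr_k^T\Bigr)\otimes I_d\succeq\underline\lambda I,
\]
which is the third claim. \hfill$\blacksquare$

\end{document}
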